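\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\begin{document}

\title{Degree Correlations in Interdependent Security: A Correction and a Short Proof of La's Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit La's population game model of interdependent security with degree correlations. Its main theorem concerns dependence graphs near a neutral graph whose equilibrium is interior. It asserts that shifting risk toward agents of larger degree raises the {\em average risk exposure} (ARE) at equilibrium.

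The theorem is false as printed, as we show by an example with two populations. We prove that, under La's hypotheses, its conclusion holds if and only if an explicit finite sequence, evaluated at the neutral equilibrium, is strictly decreasing. In particular, the theorem becomes true once the direct attack probability is subtracted from the risk in one factor of La's monotonicity assumption. The proof consists of a tangent line inequality and a summation by parts, and it covers every instance in which the original assertion is true.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In {\em interdependent security} (IDS) \cite{KH}, an agent that protects itself also lowers the risk faced by its neighbors. Equilibrium investments therefore depend on who is connected to whom. La \cite{La} examined how they respond to correlations between the degrees of neighbors. He described these correlations by a {\em mixing vector}, which apportions risk among the degrees.

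His main result \cite[Theorem 2]{La} compares two mixing vectors near the neutral one, assuming that the neutral equilibrium is interior.\footnote{All references to \cite{La} are to the arXiv version of April 2017.} It says that the vector placing more risk on large degrees, in the sense of stochastic dominance, has the larger equilibrium ARE. The argument has three stages. The implicit function theorem gives the derivatives of the ARE, these are used to sign the effect of a small transfer of risk between two degrees, and an iterative procedure joins the two vectors by a chain of transfers. We show that the two equilibria can be compared directly, with none of these stages.

\subsection{Summary and main contributions}

Let $p^\star(r)$ be the infection probability of an agent that invests optimally against $r$ expected attacks, and let $\tau_A$ be the probability of a direct attack. La assumes that $r\,\dot p^\star(r)$ is strictly increasing over the range in which the investment constraints do not bind.

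{\bf S1.} This assumption does not suffice, so the theorem cannot be proved exactly as printed. Theorem~\ref{thm:counter} gives a game that meets all of its hypotheses and in which the ARE moves in the opposite direction.

{\bf S2.} Suppose that the neutral equilibrium is interior, with ARE $e_0$. Under La's assumptions, the conclusion of his theorem holds if and only if $-d\,\dot p^\star(\tau_A+d\,e_0)$ is strictly decreasing over the degrees $d$ that occur (Theorem~\ref{thm:main}). Both directions follow from one short lemma, which needs only differentiability and strict convexity of $p^\star$ in place of the monotonicity of $r\,\dot p^\star(r)$.

{\bf S3.} In the same setting, the condition holds if $(r-\tau_A)\,\dot p^\star(r)$ is strictly increasing over the range of neutral equilibrium risks. When $p^\star$ is a power law and degrees 1 and 2 occur, the condition reduces to a single inequality.

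Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and \ref{sec:prelim} set out the model and its equilibrium. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Related Literature}
\label{sec:related}

The model and the comparison we study are due to La \cite{La}, who treated neutral graphs in \cite{La2}. The existence and uniqueness of the equilibrium, and the scalar equation for its ARE, also appear in \cite{La}. We reprove them so that our argument rests on no result of that paper. We know of no other proof, and no earlier correction, of its main theorem.

Our tools are classical. Reducing an equilibrium to an equation for one aggregate is standard in aggregative games; see Acemoglu and Jensen \cite{AJ}. Milgrom and Roberts \cite{MR} compare fixed points by order arguments instead of differentiation. Camacho, Kamihigashi and Sa\u{g}lam \cite{CKS} treat redistributions to which individuals react in different directions while the aggregate reaction has a definite sign, which is the situation here. Finally, bounding a convex function by a line and then summing by parts is the familiar way to prove the majorization inequality of Hardy, Littlewood, P\'olya and Karamata, and its weighted form due to Fuchs; see \cite{MOA} for these inequalities. What we add is the application of this device to the two equilibria, the exact condition it yields, and the counterexample.

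\section{Model}
\label{sec:model}

\subsection{Population game model}

Let $\cD$ be a finite set of positive integers. The agents of degree $d\in\cD$ form a population of mass $s_d>0$, with $\sum_d s_d=1$.\footnote{In \cite{La}, $\cD=\{1,\ldots,D_{\max}\}$ and zero masses are not excluded. An empty population contributes to neither (\ref{eq:are}) nor (\ref{eq:dom}), so deleting it loses no generality.} Put $d_{\avg}=\sum_d d\,s_d$ and $w_d=d\,s_d/d_{\avg}$. Unrestricted sums run over $\cD$.

Each agent picks an investment $a$ in a nondegenerate interval $\cI=[I_{\min},I_{\max}]\subset\R_+:=[0,\infty)$. An attack infects it with probability $p(a)$, and an infection costs $L>0$. An agent that expects $r$ attacks minimizes $rL\,p(a)+a$.

\begin{assm}\label{assm:p}
The function $p:\cI\to[0,1]$ is strictly convex, decreasing and continuous.
\end{assm}

In particular, $p$ is strictly decreasing.

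\subsection{Average risk exposure and network mixing}

When population $d$ invests $a_d$, the ARE is
\begin{equation}\label{eq:are}
e_{\avg}(\ba)=\Phi\Big(\sum_d w_d\,p(a_d)\Big).
\end{equation}
In the notation of \cite{La}, $\Phi(z)=\Theta(d_{\avg}z)$.

\begin{assm}\label{assm:phi}
The map $\Phi:\R_+\to\R_+$ is strictly increasing and continuous.
\end{assm}

These are Assumptions 1 and 2 of \cite{La} without their differentiability requirements.

Under a mixing vector $\bg\in\R_+^{\cD}$, an agent of degree $d$ expects $\tau_A+d\,g_d\,e_{\avg}(\ba)$ attacks, where $\tau_A\in[0,1]$. The profile $\ba$ is a (pure-strategy) {\em Nash equilibrium} (NE) if each $a_d$ is optimal against this number of attacks. The neutral graph corresponds to the all-ones vector $\one$. La calls $\bg$ {\em admissible} if $\sum_d w_dg_d=1$. Our results hold whether or not this normalization is imposed.

\section{Preliminaries}
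\label{sec:prelim}

\noindent$\bullet$ {\bf Optimal investments:}
For each $r\ge0$, the cost $rL\,p(a)+a$ has a unique minimizer $I^{\opt}(r)$, and $I^{\opt}(0)=I_{\min}$. The map $I^{\opt}$ is continuous, because $\cI$ is compact and a limit of minimizers is a minimizer. Put $p^\star=p\circ I^{\opt}$. Adding the optimality inequalities at $r$ and $r'$ gives $(r'-r)(p^\star(r')-p^\star(r))\le0$. Hence $p^\star$ is continuous and nonincreasing, and $I^{\opt}$ is nondecreasing. The risks $r$ with $I_{\min}<I^{\opt}(r)<I_{\max}$ thus form an open interval $J=(r_{\min},r_{\max})\subset(0,\infty)$.

\smallskip
\noindent$\bullet$ {\bf The equilibrium:}
For $e\ge0$, define
\[
T_{\bg}(e)=\Phi\Big(\sum_d w_d\,p^\star(\tau_A+d\,g_d\,e)\Big).
\]

\begin{lemma}\label{lem:ne}
Under Assumptions \ref{assm:p} and \ref{assm:phi}, every mixing vector $\bg$ has a unique NE. Its ARE, denoted by $E(\bg)$, is the unique zero of the strictly increasing function $e\mapsto e-T_{\bg}(e)$, and is continuous in $\bg$.
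\end{lemma}
\begin{IEEEproof}
See Section~\ref{pf:ne}.
\end{IEEEproof}

Write $r_d(\bg)=\tau_A+d\,g_d\,E(\bg)$ for the equilibrium risks, so that
\begin{equation}\label{eq:fix}
E(\bg)=\Phi\Big(\sum_d w_d\,p^\star(r_d(\bg))\Big).
\end{equation}
We call $\bg$ {\em interior} if all its equilibrium investments lie in $(I_{\min},I_{\max})$, that is, if $r_d(\bg)\in J$ for all $d$. In that case $p^\star(r_d(\bg))>p(I_{\max})\ge0$, and so $E(\bg)>0$.

\section{Main Analytical Results}
\label{sec:main}

We first name the conclusion of La's theorem.

\begin{defn}\label{def:mono}
The ARE is {\em locally monotone} if $\one$ has an open convex neighborhood $\cG\subset\R_+^{\cD}$ with the following property. Whenever $\bg^1,\bg^2\in\cG$ satisfy
\begin{equation}\label{eq:dom}
S_d:=\sum_{d'\le d}w_{d'}\,(g^2_{d'}-g^1_{d'})\ge0
\quad\text{for all } d\in\cD,
\end{equation}
we have $E(\bg^2)\le E(\bg^1)$, with strict inequality if some $S_d>0$.
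\end{defn}

Theorem 2 of \cite{La} asserts local monotonicity when $\one$ is interior and Assumption 4 of that paper holds, namely
\begin{equation}\label{eq:la}
r\,\dot p^\star(r)\ \text{ is strictly increasing on } [r_{\min},r_{\max}].
\end{equation}
We work under a weaker standing assumption.

\begin{assm}\label{assm:convex}
On $J$, the function $p^\star$ is differentiable and strictly convex.
\end{assm}

Indeed, if (\ref{eq:la}) holds and $r<r'$ lie in $J$, then $r\,\dot p^\star(r)<r'\,\dot p^\star(r')\le r\,\dot p^\star(r')$ because $\dot p^\star\le0$. So $\dot p^\star$ is strictly increasing.

For interior $\bg$, define
\[
b_d(\bg)=-d\,\dot p^\star(r_d(\bg))\ge0 .
\]
This is the rate at which an agent of degree $d$ lowers its infection probability as its exposure per neighbor grows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{assm:p}--\ref{assm:convex} hold and let $\one$ be interior. The ARE is locally monotone if and only if
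\begin{equation}\label{eq:cond}
b_d(\one)\ \text{ is strictly decreasing in } d\in\cD.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:main}.
\end{IEEEproof}

Put $e_0=E(\one)>0$. At $r=r_d(\one)=\tau_A+d\,e_0$ we have
\begin{equation}\label{eq:shift}
e_0\,b_d(\one)=-(r-\tau_A)\,\dot p^\star(r).
\end{equation}
This identity immediately gives the corrected form of La's theorem.

\begin{coro}\label{cor:repair}
In the setting of Theorem~\ref{thm:main}, the ARE is locally monotone if $(r-\tau_A)\,\dot p^\star(r)$ is strictly increasing on an interval containing all the $r_d(\one)$.
\end{coro}

The argument in \cite{La} also relies on (\ref{eq:cond}). Section VII-E there deduces it from (\ref{eq:la}), a step that overlooks the term $\tau_A$ in (\ref{eq:shift}). The next result shows that this gap cannot be closed.

\begin{theorem}\label{thm:counter}
There is a game satisfying all hypotheses of \cite[Theorem 2]{La} whose ARE is not locally monotone, even among admissible mixing vectors.
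\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:counter}.
\end{IEEEproof}

\subsection{Case study -- power laws}

\begin{coro}\label{cor:power}
In the setting of Theorem~\ref{thm:main}, let $1,2\in\cD$ and $p^\star(r)=\nu r^{-\chi}$ on $J$, with $\nu,\chi>0$. The ARE is locally monotone if and only if
\begin{equation}\label{eq:power}
(\tau_A+2e_0)^{1+\chi}>2\,(\tau_A+e_0)^{1+\chi}.
\end{equation}
This holds whenever $\chi e_0\ge\tau_A$.
\end{coro}
\begin{IEEEproof}
See Section~\ref{pf:power}.
\end{IEEEproof}

For these games, La's conclusion thus fails exactly when indirect attacks are sufficiently rare relative to direct ones. The two experiments in \cite[Fig.~2]{La} have $\tau_A=0.7$, with $\chi=0.5$ and reported AREs of at least $14.9$, or $\chi=0.9$ and reported AREs above $2.5$. Both satisfy $\chi e_0\ge\tau_A$, which explains why the failure does not appear there.

\section{Proofs of Main Results}
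\label{sec:proofs}

\subsection{A proof of Lemma~\ref{lem:ne}}
\label{pf:ne}

A profile $\ba$ with ARE $e$ is an NE exactly when $a_d=I^{\opt}(\tau_A+d\,g_d\,e)$ for all $d$. Hence NEs correspond one-to-one to fixed points of $T_{\bg}$. Since $T_{\bg}$ is continuous, nonnegative and nonincreasing, $e-T_{\bg}(e)$ increases strictly and continuously from a nonpositive value to infinity, and has exactly one zero.

The fixed point of a nonincreasing map lies between any point and its image. Therefore
\[
|E(\bh)-E(\bg)|\le|T_{\bh}(E(\bg))-E(\bg)|,
\]
and the right side tends to $0$ as $\bh\to\bg$.

\subsection{A proof of Theorem~\ref{thm:main}}
\label{pf:main}

Both directions follow from one comparison.

\begin{lemma}\label{lem:key}
Under Assumptions \ref{assm:p}--\ref{assm:convex}, let $\bg\ne\bh$ be interior, with $\sum_d w_d\,b_d(\bg)(g_d-h_d)\ge0$. Then $E(\bh)>E(\bg)$.
\end{lemma}
\begin{IEEEproof}
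Suppose that $E(\bh)\le E(\bg)$. Then
\begin{align*}
0&\ge\sum_d w_d\,\big[p^\star(r_d(\bh))-p^\star(r_d(\bg))\big]\\
&\ge\sum_d w_d\,b_d(\bg)\,\big[g_dE(\bg)-h_dE(\bh)\big]\\
&\ge E(\bg)\sum_d w_d\,b_d(\bg)\,(g_d-h_d)\ \ge\ 0 .
\end{align*}
The first inequality follows from (\ref{eq:fix}), as $\Phi$ is strictly increasing. The second holds because $p^\star$ lies above its tangent at $r_d(\bg)$, and the third uses $E(\bh)\le E(\bg)$ again.

Equality must hold throughout. In the first step it gives $E(\bh)=E(\bg)$. In the second it gives $r_d(\bh)=r_d(\bg)$ for all $d$, by strict convexity. Since $E(\bg)>0$, we get $\bh=\bg$, a contradiction.
\end{IEEEproof}

\smallskip
{\em Sufficiency.} Assume (\ref{eq:cond}). The risks $r_d(\bg)$ are continuous in $\bg$, and the derivative of a differentiable convex function is continuous. So there is an open ball $\cG\subset\R_+^{\cD}$ around $\one$ in which every $\bg$ is interior and has $b_d(\bg)$ decreasing in $d$.

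Let $\bg^1,\bg^2\in\cG$ satisfy (\ref{eq:dom}). If all $S_d$ vanish, then $\bg^1=\bg^2$ and there is nothing to prove. Otherwise $\bg^1\ne\bg^2$. Write $b_d=b_d(\bg^2)$, and let $b_d^+$ be the next term of this sequence, with $b_d^+=0$ for the largest degree. Summation by parts gives
\[
\sum_d w_d\,b_d\,(g^2_d-g^1_d)=\sum_d(b_d-b_d^+)\,S_d\ge0 .
\]
Lemma~\ref{lem:key} now yields $E(\bg^1)>E(\bg^2)$.

\smallskip
{\em Necessity.} Suppose that $b_j(\one)\le b_k(\one)$ for some degrees $j<k$. Obtain $\bh$ from $\one$ by adding $t/w_j$ to entry $j$ and subtracting $t/w_k$ from entry $k$. For all small $t>0$, this vector is admissible and interior, and
\[
\sum_d w_d\,b_d(\one)(1-h_d)=t\,\big(b_k(\one)-b_j(\one)\big)\ge0 .
\]
Hence $E(\bh)>E(\one)$ by Lemma~\ref{lem:key}. But $(\bg^1,\bg^2)=(\one,\bh)$ satisfies (\ref{eq:dom}), and $\bh\to\one$ as $t\to0$. So the ARE is not locally monotone.

\subsection{A proof of Theorem~\ref{thm:counter}}
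\label{pf:counter}

We check the example directly, without Theorem~\ref{thm:main}. Take $\cD=\{1,2\}$, $s_1=s_2=1/2$, $\cI=[0,2]$, and
\[
p(a)=\exp(-a),\quad L=4,\quad \tau_A=\tfrac12,\quad \Theta(z)=\tfrac35z .
\]
Then $(w_1,w_2)=(1/3,2/3)$ and $\Phi(z)=9z/10$. On $[r_{\min},r_{\max}]=[1/4,\exp(2)/4]$ we have $I^{\opt}(r)=\log(4r)$ and $p^\star(r)=1/(4r)$. Thus $r\,\dot p^\star(r)=-1/(4r)$ is strictly increasing, and Assumptions 1--4 of \cite{La} all hold.

For $0\le t<1$, let $\bh^t=(1+2t,\,1-t)$, which is admissible. At $e=1/4$ the two risks are $(3+2t)/4$ and $(2-t)/2$. Both lie in $J$, so
\begin{align*}
T_{\bh^t}(1/4)&=\frac3{10}\Big(\frac1{3+2t}+\frac1{2-t}\Big)\\
&=\frac14\cdot\frac{30+6t}{30+5t-10t^2}.
\end{align*}
Taking $t=0$ shows that $E(\one)=1/4$ and that $\one$ is interior. For $0<t<1$ the value exceeds $1/4$, so $E(\bh^t)>E(\one)$ by Lemma~\ref{lem:ne}. However, $(\bg^1,\bg^2)=(\one,\bh^t)$ satisfies (\ref{eq:dom}) with $S_1=2t/3$ and $S_2=0$. Local monotonicity would require $E(\bh^t)<E(\one)$ for small $t>0$.

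\subsection{A proof of Corollary~\ref{cor:power}}
\label{pf:power}

Here $b_d(\one)=\nu\chi\,\varphi(d)$, where $\varphi(x)=x(\tau_A+xe_0)^{-1-\chi}$. The derivative of $\varphi$ has the sign of $\tau_A-\chi e_0x$. Inequality (\ref{eq:power}) says that $\varphi(1)>\varphi(2)$, so it is necessary for (\ref{eq:cond}). Conversely, it forces the derivative to be negative at some point of $(1,2)$, and hence at all later points, which gives (\ref{eq:cond}). If $\chi e_0\ge\tau_A$, the derivative is negative for all $x>1$, so (\ref{eq:power}) holds. Theorem~\ref{thm:main} completes the proof.

\section{Conclusion}
\label{sec:conclusion}

Under Assumptions \ref{assm:p}--\ref{assm:convex} and near an interior neutral equilibrium, shifts of risk toward larger degrees always raise the ARE precisely when agents of larger degree respond strictly less to extra exposure per neighbor. La's hypothesis (\ref{eq:la}) supplies the convexity needed to compare two equilibria in one step. In the presence of direct attacks it does not guarantee this ordering of responses, which has to be checked separately.

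\end{document}
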